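# Identification and Ambiguity of Healing Rates in Stationary Markovian Epidemic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean-field susceptible-infected-susceptible (SIS) model, an explicit formula recovers every node's healing rate from the infection rates and the endemic infection map. Paré *et al.* used it to turn John Snow's static cholera map into a time series. We ask whether this inversion is possible for the $2^n$-state Markov chain that the model approximates, when a permanent source, such as Snow's pump, can reach every node. We show that every map with entries in $(0,1)$ is produced by some vector of healing rates. If one such vector has mean-field reproduction number at most one, there is no other. The constant one is optimal: on suitable unweighted directed graphs, two vectors with reproduction numbers arbitrarily close to one produce exactly the same map, although they differ at some node by an arbitrarily large factor. Far above the threshold, such ambiguity occurs on a weighted undirected graph with six nodes and node-dependent infection rates. We also prove uniqueness at any reproduction number when the source feeds every node directly and individual contacts are weak enough. Below the threshold, we give a stability estimate and a simulation algorithm that learns the rates without enumerating the states.

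## I. Introduction

Network SIS models come at two levels of detail. The Markov chain records which nodes are infected and has $2^n$ states. Its mean-field approximation keeps one number per node [2]. Data often come at the coarser level, as a map of infection levels. In this work we ask what such a map says about the parameters of the chain.

In [1], Paré *et al.* observe that the endemic state of the mean-field model determines the healing rates once the infection rates are known. They treat Snow's map as an endemic state, attach the Broad Street pump to the households, solve for the healing rates, and simulate the outbreak. The same steady-state relation appears in [3]. Their model is derived from the Markov chain, and the pump makes the corresponding question for the chain meaningful. Without a source the chain is eventually absorbed in the healthy state, but with one it has a nontrivial stationary map. Does every map arise in this way, and does the map determine the healing rates?

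Other work on identification uses temporal data. In [4], Prasse and Van Mieghem reconstruct the network from mean-field trajectories, and in [5], Keliger and Horváth explain why that problem is ill-conditioned. In [6], Lokhov learns transmission probabilities from partially observed cascades. The chain with an external source is studied in [7], [8]. Its nodes are nonnegatively correlated [9], [10], and mean-field approximations of it are accurate when each node has many weak contacts [11]. These results do not settle whether the passage from healing rates to the stationary map can be inverted, and we are not aware of earlier work that does.

For systems in thermal equilibrium the analogous question has a classical answer. The one-site densities determine the external fields at every interaction strength. This is the classical form [13] of the Hohenberg–Kohn theorem [12]; see [14] for a version for random-access networks and [15] for counterexamples among fermionic ground states on graphs. The classical proof uses the convexity of the logarithm of the partition function. The SIS chain is in general not reversible, and that argument does not apply.

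We show that the inverse problem for the chain always has a solution (Theorem 1). The condition under which [1] proves stability of the healthy state turns out to guarantee that the solution is unique (Theorem 2). No weaker bound on the reproduction number does so over all directed networks (Theorem 6). The underlying counterexample has six nodes (Theorem 5), and its two exact fits disagree about which of two wells is the more dangerous. Above the threshold, uniqueness still holds if the source feeds every node and contacts are weak enough (Theorem 3). Below it, the rates can be learned by simulation (Theorem 4).

The coupling and the moment equations that we use are standard for the contact process [16], as is the linear comparison behind the threshold [17]. The difficulty is that two candidate vectors of healing rates need not be ordered, so their processes can disagree in either direction. We use the equality of the maps to choose, separately at each node, the direction in which healing creates no disagreement.

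Section II defines the models and the inverse problem. Section III treats existence and uniqueness, and Section IV gives the learning algorithm. Section V constructs the counterexamples, and Section VI concludes.

### A. Notation

We write $[n]=\{1,\dots,n\}$, and $\mathbf 1$ is the all-ones vector. Vector inequalities are entrywise, and $v\gg0$ means that every entry is positive. For a square matrix, $\rho(\cdot)$ is the spectral radius and $s_1(\cdot)$ is the largest real part of an eigenvalue. The generator of the Markov chain under discussion is $\mathcal G$, so that $\mathbb E[\mathcal Gf]=0$ under a stationary law.

## II. SIS Models

The state of the chain is $X\in\{0,1\}^n$, where $X_i=1$ means that node $i$ is infected. An infected node $i$ heals at rate $\delta_i>0$. A healthy node $i$ becomes infected at rate
$$
\lambda_i(X)=\epsilon_i+\sum_{j=1}^n\beta_{ij}X_j ,
$$
where $\epsilon_i$ is the rate of infection from a permanent source, called the *pump*. There is an edge $j\to i$ if $\beta_{ij}>0$, and an edge from the pump to $i$ if $\epsilon_i>0$. Put $B=[\beta_{ij}]$ and $D=\operatorname{diag}(\delta)$. The following assumptions hold throughout.

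**Assumption 1.** The rates $\epsilon_i\ge0$ and $\beta_{ij}\ge0$ are known, and $\beta_{ii}=0$.

**Assumption 2.** Every node can be reached from the pump by a directed path.

Setting $\beta_{ii}=0$ loses nothing, since a self-loop has no effect on the chain. By Assumption 2, the rate matrix $Q_\delta$ is irreducible. Its stationary law $\mu_\delta$ defines a rational function
$$
\Phi:(0,\infty)^n\to(0,1)^n,\qquad \Phi_i(\delta)=\mu_\delta(X_i=1).
$$

**Definition 1.** An *infection map* is a vector $x\in(0,1)^n$. A *calibration* of $x$ is a vector $\delta\gg0$ with $\Phi(\delta)=x$.

The mean-field model is $\dot x_i=(1-x_i)\lambda_i(x)-\delta_ix_i$. It has $x$ as an equilibrium for exactly one vector of healing rates,
$$
\delta_i^{\rm mf}=\frac{1-x_i}{x_i}\,\lambda_i(x). \tag{1}
$$
This is [1, Corollary 2], with the pump written separately. For the chain, $\mathbb E[\mathcal GX_i]=0$ shows that every calibration satisfies
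$$
\delta_i=\frac{\mathbb E[(1-X_i)\lambda_i(X)]}{x_i}
=\delta_i^{\rm mf}-\frac1{x_i}\sum_j\beta_{ij}\operatorname{Cov}(X_i,X_j). \tag{2}
$$
The covariances depend on $\delta$ and are not recorded in the map. We will also use the following consequence of (2):
$$
\delta_i+\epsilon_i\le L,\qquad L:=\frac{\max_k\lambda_k(\mathbf 1)}{\min_kx_k}. \tag{3}
$$

Define
$$
R(\delta)=\rho(D^{-1}B),\qquad W=B-\operatorname{diag}(\delta+\epsilon).
$$
Thus $R(\delta)$ is the mean-field reproduction number with the pump removed. The inequality $R(\delta)\le1$ is equivalent to $s_1(B-D)\le0$, which is the stability condition of [1, Theorem 1]. It implies $s_1(W)\le0$. Likewise, $R(\delta)<1$ implies $s_1(W)<0$.

**Remark 1.** Euler's method, as used in [1], changes neither inverse problem. It preserves the mean-field equilibria, and for small $h>0$ the discrete-time chain $I+hQ_\delta$ has stationary law $\mu_\delta$.

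## III. Analysis

We begin with existence.

**Theorem 1.** Every infection map has a calibration. Every calibration satisfies $\delta\le\delta^{\rm mf}$.

*Proof.* Let $\mathcal P$ be the set of laws on $\{0,1\}^n$ with marginals $x$. It is nonempty, compact and convex. For $\mu\in\mathcal P$, put
$$
\Delta_i(\mu)=\mathbb E_\mu[(1-X_i)\lambda_i(X)]/x_i\in[0,L].
$$
With $h=1/(nL)$, the matrix $I+hQ_{\Delta(\mu)}$ is stochastic. By the choice of $\Delta(\mu)$, the law $\mu(I+hQ_{\Delta(\mu)})$ again has marginals $x$. Brouwer's theorem therefore gives $\mu\in\mathcal P$ with $\mu Q_{\Delta(\mu)}=0$.

If $\Delta_i(\mu)=0$, then node $i$ never heals. By Assumption 2, all states with $X_i=0$ are then transient, which contradicts $x_i<1$. Hence $\Delta(\mu)$ is a calibration.

By Harris's theorem [9], a monotone chain that changes one coordinate at a time, started from a deterministic state, has nonnegatively correlated coordinates at all times. The same then holds under $\mu_\delta$, and (2) gives the bound. ∎

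The next theorem is our main uniqueness result. It places no restriction on the competing vector of rates.

**Theorem 2.** Suppose that $x$ has a calibration $\delta$ with $R(\delta)\le1$, or more generally with $s_1(W)\le0$. Then $x$ has no other calibration.

For the proof we couple two chains $X$ and $X'$, with healing rates $\delta$ and $\delta'$, using independent Poisson clocks:

- At rate $\epsilon_i$, node $i$ is infected in both copies.
- At rate $\beta_{ij}$, node $i$ is infected in each copy in which $j$ is infected.
- At rate $\min(\delta_i,\delta_i')$, node $i$ heals in both copies.
- At rate $|\delta_i-\delta_i'|$, node $i$ heals in the copy with the larger rate.

The two kinds of disagreement are indicated by $I_i^+=X_i(1-X_i')$ and $I_i^-=(1-X_i)X_i'$. Set $\sigma_i=+$ if $\delta_i\ge\delta_i'$, and $\sigma_i=-$ otherwise. The matrix $W$ is always formed from $\delta$.

**Lemma 1.** In every state of the coupled chain,
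$$
\mathcal GI_i^{\sigma_i}\le (WI^{\sigma_i})_i-I_i^{\sigma_i}\sum_j\beta_{ij}X_jX_j' ,
$$
where $I^\pm=(I_1^\pm,\dots,I_n^\pm)^\top$.

*Proof.* If $\delta_i\ge\delta_i'$, no healing event can change $I_i^+$ from $0$ to $1$. Listing the remaining events gives
$$
\mathcal GI_i^+=(1-X_i)(1-X_i')\sum_j\beta_{ij}I_j^+-\Big(\delta_i+\epsilon_i+\sum_j\beta_{ij}X_j'\Big)I_i^+ ,
$$
which implies the claim. In the other case, exchange the copies and use $\delta_i'>\delta_i$. ∎

*Proof of Theorem 2.* Let $\delta'$ be any calibration of $x$, and take a stationary law of the coupled chain. Its two marginals are $\mu_\delta$ and $\mu_{\delta'}$. Since $I_j^+-I_j^-=X_j-X_j'$ has mean zero, we may define
$$
p_j=\mathbb EI_j^+=\mathbb EI_j^- .
$$
Whatever the signs $\sigma_i$ are, Lemma 1 now gives
$$
(Wp)_i\ge c_i:=\sum_j\beta_{ij}\,\mathbb E[I_i^{\sigma_i}X_jX_j']\ge0 .
$$

Suppose that $p\ne0$. The strongly connected components of the network form an acyclic graph. We can therefore choose a component $C$ with $p_C\ne0$ such that $p_j=0$ for every $j\notin C$ with an edge into $C$. The principal submatrix $W_C$ then satisfies $W_Cp_C\ge c_C$.

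By the Perron–Frobenius theorem, $W_C$ has a left eigenvector $u\gg0$ with eigenvalue $s_1(W_C)\le s_1(W)\le0$. Hence
$$
0\ge u^\top W_Cp_C\ge u^\top c_C\ge0 ,
$$
so $c_C=0$ and $W_Cp_C=0$. The last equation forces $|C|\ge2$ and, by irreducibility, $p_C\gg0$.

Take a shortest path from the pump to $C$. It meets $C$ only at its endpoint $j$. Choose $i\in C$ with $\beta_{ij}>0$; this node is not on the path. Since $p_i>0$, some state with $I_i^{\sigma_i}=1$ has positive probability. From that state, let the infection clocks along the path ring in order. This leaves node $i$ unchanged and infects $j$ in both copies. The resulting state also has positive stationary probability, so $c_i>0$, a contradiction.

Thus $p=0$ and $\mu_\delta=\mu_{\delta'}$. Equation (2) gives $\delta=\delta'$. ∎

The same argument controls the effect of errors in the map.

**Corollary 1.** Let $x=\Phi(\delta)$ and $x'=\Phi(\delta')$, and suppose that $s_1(W)<0$. Put $e_i=(\delta_i+\epsilon_i)|x_i-x_i'|$ and $\bar q=-W^{-1}e$. Then
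$$
x_i'\,|\delta_i-\delta_i'|\le e_i+\sum_j\beta_{ij}(\bar q_i+\bar q_j).
$$

*Proof.* Under a stationary coupling, let $q_j=\max(\mathbb EI_j^+,\mathbb EI_j^-)$. Then $\mathbb EI_i^{\sigma_i}\ge q_i-|x_i-x_i'|$, so Lemma 1 gives $-Wq\le e$. Since $-W^{-1}$ is nonnegative, $q\le\bar q$.

Subtracting the two instances of (2) yields
$$
(\delta_i-\delta_i')x_i'+(\delta_i+\epsilon_i)(x_i-x_i')
=\sum_j\beta_{ij}\,\mathbb E[(1-X_i)X_j-(1-X_i')X_j'].
$$
The quantity in square brackets lies between $-I_i^+-I_j^-$ and $I_i^-+I_j^+$. Its mean is therefore at most $q_i+q_j$ in absolute value. ∎

We next give a condition that involves only the data and allows large reproduction numbers.

**Theorem 3.** Suppose that $\underline\epsilon=\min_i\epsilon_i>0$, and put
$$
b=\max_{i,j}\beta_{ij}/\underline\epsilon,\qquad \Lambda=\max_i\sum_j\beta_{ij}/\underline\epsilon .
$$
Every calibration of $x$ satisfies
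$$
0\le\delta_i^{\rm mf}-\delta_i\le\frac{\underline\epsilon\,b\Lambda(\Lambda+2)}{2x_i}.
$$
If $b\Lambda(\Lambda+2)(\Lambda+4)<2\min_ix_i$, then the calibration is unique.

*Proof.* Rescale time so that $\underline\epsilon=1$. For $S\subset[n]$, let $H(S)$ be the stationary probability that all nodes of $S$ are healthy. Stationarity gives $\mathcal AH=0$, where
$$
\mathcal Ag(S)=\sum_{k\in S}\Big[\delta_k\big(g(S\setminus k)-g(S)\big)-\epsilon_kg(S)+\sum_{l\notin S}\beta_{kl}\big(g(S\cup l)-g(S)\big)\Big].
$$

For functions of a pair $(S,T)$ of disjoint sets, define $\mathcal B$ by applying this formula in each argument and adding the results, with both inner sums restricted to $l\notin S\cup T$. Write $m=|S|+|T|$.

If $\mathcal Bg\le0$ and $g(\emptyset,\emptyset)\ge0$, then $g\ge0$, because $\mathcal Bg$ would be positive at a negative minimum. Also,
$$
\mathcal B(m+\Lambda)\le-m(m+\Lambda)+\Lambda m=-m^2 .
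$$
Applying the minimum principle to $c(m+\Lambda)\pm g$, for $c\ge0$, shows that
$$
g(\emptyset,\emptyset)=0\ \text{ and }\ |\mathcal Bg|\le cm^2\quad\Longrightarrow\quad |g|\le c(m+\Lambda). \tag{4}
$$

Let $\Gamma(S,T)=H(S\cup T)-H(S)H(T)$, so that $\Gamma(\{i\},\{j\})=\operatorname{Cov}(X_i,X_j)$. The operator $\mathcal B$ annihilates $H(S\cup T)$. On the product $H(S)H(T)$, only the terms omitted from the inner sums fail to cancel. Thus $\mathcal B\Gamma=-F$, where
$$
F=\sum_{k\in S,\ l\in T}\Big[\beta_{kl}\big(H(S)-H(S\cup l)\big)H(T)+\beta_{lk}\big(H(T)-H(T\cup k)\big)H(S)\Big].
$$
Since $0\le F\le2b|S||T|\le bm^2/2$, we obtain
$$
0\le\Gamma\le b(m+\Lambda)/2. \tag{5}
$$
Taking $m=2$ and using (2) proves the first assertion.

Now let $\delta'$ be a second calibration, mark its objects with primes, and put $\eta=\|\delta-\delta'\|_\infty$. The differences $H'(S\setminus k)-H'(S)$, for $k\in S$, are probabilities of disjoint events. Hence
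$$
|\mathcal A(H-H')|=|(\mathcal A-\mathcal A')H'|\le\eta .
$$
The functions $g=\pm(H-H')$ vanish at $\emptyset$, and at a positive maximum they satisfy $\mathcal Ag\le-g$. It follows that $|H-H'|\le\eta$, and therefore $|F-F'|\le3\eta bm^2/2$.

By (5), we also have
$$
|(\mathcal B-\mathcal B')\Gamma'|\le\eta m\cdot b(m+\Lambda)/2\le\eta b(1+\Lambda)m^2/2 .
$$
Together these bounds give $|\mathcal B(\Gamma-\Gamma')|\le\eta b(\Lambda+4)m^2/2$. Apply (4) at $m=2$ and substitute in (2):
$$
\eta\le\frac{b\Lambda(\Lambda+2)(\Lambda+4)}{2\min_ix_i}\,\eta .
$$
Under the stated condition, $\eta=0$. ∎

**Remark 2.** Take a $d$-regular graph with edge rates $\Lambda/d$, and let $\epsilon_i=1$ and $x_i=1/2$. Theorem 3 gives uniqueness when $d>\Lambda^2(\Lambda+2)(\Lambda+4)$. Here $s_1(W)\ge\Lambda/2-2$ by Theorem 1, so for $\Lambda>4$ this case is outside Theorem 2.

## IV. Learning Healing Rates

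Solving $\Phi(\delta)=x$ directly requires a linear system of size $2^n$ for each trial value of $\delta$. Instead, we simulate replicas of the network and let their healing rates adjust so as to maintain the map. The idea is related to the constant-particle-number contact process of [18], and the analysis uses the coupling method for propagation of chaos [19].

Take replicas $Y^1,\dots,Y^N\in\{0,1\}^n$, and write $\langle\cdot\rangle$ for the average over replicas. Initially all coordinates are independent, and $Y_i^m$ has mean $x_i$. Infections in replica $m$ occur at the rates $\lambda_i(Y^m)$. In every replica, node $i$ heals at the current value of
$$
\hat\delta_i=\big\langle(1-Y_i)\lambda_i(Y)\big\rangle/x_i . \tag{6}
$$
This uses only $B$, $\epsilon$ and $x$. At time zero, the mean of (6) is the mean-field estimate (1). Every coordinate flips at rate at most $L$, so a run of length $t$ has at most $nNLt$ transitions on average.

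**Theorem 4.** Suppose that $x$ has a calibration $\delta$ with $s_1(W)<0$. Choose $v\ge\mathbf 1$ and $\alpha>0$ with $Wv\le-\alpha v$. Then, for every node $i$ and every $t\ge0$,
$$
\mathbb E|\hat\delta_i(t)-\delta_i|\le4L\|v\|_\infty\Big(e^{-\alpha t}+\frac{6L\theta}{\alpha}\Big)+L\theta,
\qquad \theta=\sqrt{\frac{1+2Lt}{N}} .
$$

Such a pair $(v,\alpha)$ exists, since $v$ can be a multiple of $-W^{-1}\mathbf 1$. For expected error $\eta$ at each node, the expected number of transitions needed is thus polynomial in $n$, $L$, $\|v\|_\infty$, $1/\alpha$ and $1/\eta$.

*Proof.* Let $X^1,\dots,X^N$ start as independent samples from $\mu_\delta$. Couple $X^m$ to $Y^m$ as in Section III, with $\delta'$ replaced by the current $\hat\delta$. The $X^m$ remain independent and stationary, because no transition changes two of them and the rates of each depend only on its own state.

Let $P^\pm=\langle I^\pm\rangle$ and $U=P^+-P^-=\langle X\rangle-\langle Y\rangle$. In any state, the sign $\sigma_i$ is the same for all replicas. Lemma 1 therefore gives $\mathcal GP_i^{\sigma_i}\le(WP^{\sigma_i})_i$. Consequently, for both signs,
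$$
\mathcal GP_i^\pm\le(WP^\pm)_i+|(WU)_i|+|\mathcal GU_i| . \tag{7}
$$

We bound the last two terms on $[0,t]$. By (6),
$$
\mathcal G\langle Y_i\rangle=\hat\delta_i(x_i-\langle Y_i\rangle),\qquad
\mathcal G(\langle Y_i\rangle-x_i)^2\le\frac{\hat\delta_i(x_i+\langle Y_i\rangle)}N\le\frac{2L}N .
$$
Hence $\mathbb E|\langle Y_i\rangle-x_i|\le\theta$ and $\mathbb E|\mathcal G\langle Y_i\rangle|\le L\theta$. The same two bounds hold for $X$, since they concern averages of independent centered variables bounded by $1$ and $L$.

By (3), the absolute row sums of $W$ are at most $2L$. The last two terms of (7) thus have total mean at most $6L\theta$. So $y=\mathbb EP^\pm$ satisfies
$$
\dot y\le Wy+6L\theta\mathbf 1,\qquad y(0)\le v .
$$
The off-diagonal entries of $W$ are nonnegative, so comparison gives $y(t)\le(e^{-\alpha t}+6L\theta/\alpha)v$.

Finally,
$$
|(1-Y_i)\lambda_i(Y)-(1-X_i)\lambda_i(X)|\le\lambda_i(\mathbf 1)|X_i-Y_i|+\sum_j\beta_{ij}|X_j-Y_j| .
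$$
Replacing $Y$ by $X$ in (6) therefore causes a mean absolute error of at most $4L\|v\|_\infty(e^{-\alpha t}+6L\theta/\alpha)$. By (2), the result is an average of $N$ independent variables in $[0,L]$ with mean $\delta_i$. Its mean absolute deviation is at most $L\theta$. ∎

## V. Counterexamples

Call two distinct points a *regular pair* of a smooth function $\Psi:(0,\infty)^d\to\mathbb R^d$ if they have the same image and the Jacobian is nonsingular at both. We will find regular pairs in limiting models and transfer them to finite rates with the following lemma.

**Lemma 2.** Suppose that smooth functions $\Psi_M$ converge to a smooth $\Psi$, uniformly on compact sets. Let $u,u'$ be a regular pair of $\Psi$. Given neighborhoods of $u$ and $u'$, for all large $M$ the function $\Psi_M$ has a regular pair with one point in each.

*Proof.* Choose local inverses $\psi,\psi'$ of $\Psi$ on a closed ball of radius $2r$ around $y_0=\Psi(u)$, with disjoint images inside the given neighborhoods. For large $M$, we have $\|\Psi_M(\psi(y))-y\|\le r$ on this ball, and likewise for $\psi'$.

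By Sard's theorem, $\Psi_M$ has a regular value $y_1$ within distance $r$ of $y_0$. The function $y\mapsto y_1+y-\Psi_M(\psi(y))$ sends the ball into itself. At a fixed point, $\Psi_M(\psi(y))=y_1$. The same argument applies to $\psi'$. ∎

We also use a consequence of compactness. Suppose that irreducible rate matrices $Q$ on a fixed finite set depend continuously on a parameter. If probability vectors $\nu$ satisfy $\nu Q\to0$, uniformly on compact parameter sets, then they converge in the same sense to the stationary law.

### A. Six Nodes

The first example has the factored infection rates of the heterogeneous model in [1].

**Theorem 5.** For every $\kappa>1$ there is a six-node network with $\beta_{ij}=\beta_ia_{ij}$, where the weighted matrix $[a_{ij}]$ is symmetric and irreducible, for which $\Phi$ has a regular pair $\delta,\delta'$ with
$$
\delta_1>\kappa\delta_1',\qquad \delta_2'>\kappa\delta_2 .
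$$

*Proof.* Nodes $1,2,3$ form a triangle. Nodes $4,5,6$ change state slowly, and we think of them as intermittently contaminated wells. For a large number $M$, set
$$
(\beta_1,\dots,\beta_6)=(M^5,M^8,1,M^{-2},M^{-2},M^{-2}),\qquad \epsilon=M^{-1}(0,0,0,1,1,1).
$$
The nonzero weights, extended by symmetry, are
$$
a_{23}=a_{34}=a_{35}=1,\quad a_{13}=a_{16}=M^{-1},\quad a_{14}=M^{-3},\quad a_{12}=M^{-6},\quad a_{25}=M^{-7}.
$$
Thus
$$
\begin{aligned}
\lambda_1&=M^4(X_3+X_6)+M^2X_4+M^{-1}X_2,\\
\lambda_2&=M^2X_1+M^8X_3+MX_5,\\
\lambda_3&=X_2+X_4+X_5+M^{-1}X_1,\\
\lambda_j&=M^{-1}+O(M^{-2}),\qquad j=4,5,6 .
\end{aligned}
$$
For $u\gg0$, define
$$
\Psi_M(u)=\Phi(M^3u_1,\ Mu_2,\ u_3,\ u_4/M,\ u_5/M,\ u_6/M).
$$
We compute its limit as $M\to\infty$. All error terms are uniform on compact sets of $u$. Each equation below comes from equating the stationary fluxes into and out of an event.

*The wells.* Let $Z=(X_4,X_5,X_6)$, and multiply the balance equations for the events $\{Z=z\}$ by $M$. Up to $O(M^{-1})$, they are the equations of three independent two-state chains. The law of $Z$ therefore tends to the product law $\pi$ with means $1/(1+u_j)$, $j=4,5,6$.

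*The triangle.* Equation (2) at nodes $1$ and $2$ gives
$$
\mathbb E[(1-X_1)(X_3+X_6)]\le u_1/M,\qquad \mathbb E[(1-X_2)X_1]\le u_2/M. \tag{8}
$$
So, outside an event of probability $O(M^{-1})$, nodes $1$ and $2$ are infected whenever node $3$ or node $6$ is.

Fix $z=(z_4,z_5,z_6)$ and put $k=z_4+z_5$. Write $[abc]$ for the probability that $(X_1,X_2,X_3)=(a,b,c)$ and $Z=z$, with a star denoting summation over a coordinate. Changes of $Z$ contribute $O(M^{-1})$ to every flux. The balance for $[{*}{*}1]$ is
$$
u_3[{*}{*}1]=k[{*}{*}0]+[{*}10]+O(M^{-1}). \tag{9}
$$

Suppose that $z_6=0$. The flux into $[1{*}0]$ is $O(M^2)$, and the exit rate is at least $M^3u_1$. Hence
$$
[1{*}0]=O(M^{-1}). \tag{10}
$$
Using (10), the balances for $[100]$ and $[{*}10]$ read
$$
\begin{aligned}
M^3u_1[100]&=M^2z_4[000]+O(M),\\
Mu_2[{*}10]&=M^2[100]+Mz_5[{*}00]+O(1).
\end{aligned}
$$
Introduce the coordinates
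$$
\xi=\frac1{u_1u_2},\qquad \zeta=\frac1{u_2},\qquad w=u_3 .
$$
Eliminating $[100]$ gives $[{*}10]=(z_4\xi+z_5\zeta)[{*}00]+O(M^{-1})$.

Together with (8), this shows that $[{*}10]=\gamma_z[{*}{*}0]+O(M^{-1})$ for every $z$, where
$$
\gamma_z=\frac{z_4\xi+z_5\zeta}{1+z_4\xi+z_5\zeta}\ \text{ if }z_6=0,\qquad \gamma_z=1\ \text{ if }z_6=1 .
$$
By (9), $[{*}{*}0]\to\pi_zh_z$, where $h_z=w/(w+k+\gamma_z)$. Using (8) and (10) once more, we conclude that $\Psi_M\to\Psi$, where
$$
1-\Psi_1=\sum_{z:\,z_6=0}\pi_zh_z,\qquad
1-\Psi_2=\sum_{z:\,z_6=0}\pi_zh_z(1-\gamma_z),\qquad
1-\Psi_3=\sum_z\pi_zh_z,
$$
and $\Psi_j=1/(1+u_j)$ for $j=4,5,6$.

*The regular pair.* The Jacobian of $\Psi$ is block triangular, and its block for the wells is nonsingular. It remains to study $\Psi_1,\Psi_2,\Psi_3$ at $u_4=u_5=u_6=1$, where $\pi_z=1/8$. Put
$$
g_k(y)=\frac{w}{w+k+y/(1+y)},\qquad V_1=g_1(\xi)+g_1(\zeta),\qquad V_2=g_2(\xi+\zeta).
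$$
Since $h_z(1-\gamma_z)=(1+w+k)h_z-w$, we obtain
$$
\begin{aligned}
8(1-\Psi_1)&=1+V_1+V_2,\\
8(1-\Psi_2)&=1-3w+(w+2)V_1+(w+3)V_2,\\
8(\Psi_1-\Psi_3)&=\frac w{w+1}+\frac{2w}{w+2}+\frac w{w+3}.
\end{aligned} \tag{11}
$$
These expressions are unchanged when $\xi$ and $\zeta$ are exchanged.

The Jacobian of (11) with respect to $(V_1,V_2,w)$ is nonsingular. Indeed, the last line depends only on $w$ and has positive derivative, while the first two have determinant $1$ in $(V_1,V_2)$. Moreover,
$$
\det\frac{\partial(V_1,V_2)}{\partial(\xi,\zeta)}=g_2'(\xi+\zeta)\big(g_1'(\xi)-g_1'(\zeta)\big),
\qquad g_k'(y)=\frac{-w}{\big(w+k+(w+k+1)y\big)^2},
$$
and this determinant is nonzero when $\xi\ne\zeta$.

Now choose $c>\kappa$, and let
$$
u=(c,1,1,1,1,1),\qquad u'=(1/c,c,1,1,1,1).
$$
These points have $(\xi,\zeta)=(1/c,1)$ and $(1,1/c)$, so they form a regular pair of $\Psi$. Lemma 2 completes the proof. ∎

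**Remark 3.** Given that only well $4$ is contaminated, node $3$ is infected with limiting probability $1-g_1(\xi)$. Given that only well $5$ is, the probability is $1-g_1(\zeta)$. For large $M$, the two calibrations therefore rank these wells in opposite orders, although they fit the same map exactly. By (2), recording joint infection probabilities along the edges would remove the ambiguity.

### B. Networks Near the Threshold

The reproduction numbers in Theorem 5 are large. Replacing each edge by layers of fast nodes brings them close to one and also makes all infection rates equal.

**Theorem 6.** For every $R_*>1$ and $\kappa>1$, there is a strongly connected directed network with all $\beta_{ij},\epsilon_i\in\{0,1\}$ on which some infection map has two calibrations satisfying
$$
R(\delta)<R_*,\qquad R(\delta')<R_*,\qquad \delta_1>\kappa\delta_1' .
$$

*Proof.* Start from the network of Theorem 5, and rescale time so that its nonzero pump rates equal $1$. Denote its infection rates by $\bar\beta_{ij}$ and its regular pair by $\bar\delta,\bar\delta'$. Choose $\ell\ge1$ such that both reproduction numbers are less than $R_*^{\ell+1}$.

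Replace each directed edge $e=(j\to i)$ by $\ell$ layers of $N$ new nodes. Join $j$ to every node of the first layer, every node of each layer to every node of the next, and every node of the last layer to $i$. All these edges point forward and have rate $1$. The resulting network is strongly connected.

Give the six original nodes healing rates $u\gg0$. Give each node in layer $k$ of $e$ the healing rate $N\tau_{e,k}$, where $\tau_{e,k}>0$. Let $K_{e,k}$ count the infected nodes in that layer, and set $K_{e,0}=X_j$.

Let $\Psi_N(u,\tau)$ list the stationary means of the six original nodes and of the counts $K_{e,k}$, $1\le k\le\ell$. The nodes of a layer are exchangeable, so $\Psi_N$ determines the entire infection map. We compute its limit, with all bounds uniform on compact sets of $(u,\tau)$.

Fix $e$ and suppress it from the notation. The count $K_k$ increases at rate $(N-K_k)K_{k-1}$ and decreases at rate $N\tau_kK_k$. From $\mathbb E[\mathcal GK_k^2]=0$ and $K\le K^2$ for integer counts, we get
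$$
\tau_k\,\mathbb EK_k^2\le2\,\mathbb E[K_{k-1}K_k]+\mathbb EK_{k-1}^2 .
$$
By the Cauchy–Schwarz inequality and induction on $k$, all second moments are bounded independently of $N$.

Let $f$ be a function of the six original nodes. No transition changes both $f$ and $K_k$, so
$$
0=\mathbb E[\mathcal G(fK_k)]
=N\,\mathbb E[f(K_{k-1}-\tau_kK_k)]-\mathbb E[fK_kK_{k-1}]+\mathbb E[K_k\,\mathcal Gf].
$$
The function $|\mathcal Gf|$ is at most a constant times $1+\sum_{e'}K_{e',\ell}$. The last two terms are therefore $O(1)$. Dividing by $N$ and iterating gives
$$
\mathbb E[fK_{e,k}]=\frac{\mathbb E[fX_j]}{\tau_{e,1}\cdots\tau_{e,k}}+O(N^{-1}). \tag{12}
$$

Define $\beta^\tau_{ij}=(\tau_{e,1}\cdots\tau_{e,\ell})^{-1}$ on the original edges, and let $\Phi^\tau$ be the stationary map of the six-node chain with these rates. By (12), each $K_{e,\ell}$ in the equation $\mathbb E[\mathcal Gf]=0$ can be replaced by $\beta_{ij}^\tau X_j$, at a cost of $O(N^{-1})$. The law of the original nodes thus tends to the stationary law of that chain. Hence
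$$
\Psi_N(u,\tau)\to\Psi(u,\tau)=\bigg(\Phi^\tau(u),\ \Big(\frac{\Phi_j^\tau(u)}{\tau_{e,1}\cdots\tau_{e,k}}\Big)_{e=(j\to i),\,k}\bigg).
$$

Taking ratios of successive entries along each edge is a smooth, smoothly invertible change of the target coordinates. It turns $\Psi$ into $(\Phi^\tau(u),\tau)$. So, with $\bar\tau_{e,k}=\bar\beta_{ij}^{-1/\ell}$, the points $(\bar\delta,\bar\tau)$ and $(\bar\delta',\bar\tau)$ form a regular pair of $\Psi$. By Lemma 2, for large $N$ two nearby parameter values give exactly the same infection map on the enlarged network.

It remains to compute their reproduction numbers. Let $v\gg0$ be the Perron vector of $\operatorname{diag}(u)^{-1}[\beta_{ij}^\tau]$, and write its eigenvalue as $r^{\ell+1}$ with $r>0$. Extend $v$ to layer $k$ of $e=(j\to i)$ by the value
$$
\frac{v_j}{Nr^k\,\tau_{e,1}\cdots\tau_{e,k}} .
$$
Substitution shows that this is a positive eigenvector of the enlarged matrix $D^{-1}B$, with eigenvalue $r$. The enlarged network therefore has reproduction number $r$, for every $N$.

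By the choice of $\ell$, we have $r<R_*$ at both points of the regular pair. For small enough neighborhoods in Lemma 2, this inequality and $\delta_1>\kappa\delta_1'$ both persist. ∎

Theorems 2 and 6 together locate the threshold exactly.

**Corollary 2.** Let $R_*>0$. The implication
$$
R(\delta)\le R_*\ \text{ and }\ \Phi(\delta)=\Phi(\delta')\quad\Longrightarrow\quad\delta=\delta'
$$
holds on all networks satisfying Assumptions 1 and 2 if and only if $R_*\le1$.

## VI. Conclusion

We have studied, for the exact SIS chain with a pump, the inversion that [1] applies to Snow's map. Every map can be fitted exactly on every network that the pump reaches, so a stationary fit with free healing rates is by itself no evidence for a network. The fit is unique up to the mean-field epidemic threshold, and below the threshold it is stable and can be computed by simulation. Arbitrarily close above the threshold, there are directed networks on which it is ambiguous by any prescribed factor. The mean-field model never shows this ambiguity.

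Two questions remain open. Theorem 5 has an undirected contact graph but unequal infection rates $\beta_i$, while Theorem 6 has equal rates on a directed graph. We do not know whether uniqueness always holds when $B$ itself is symmetric. We also do not know whether six is the smallest number of nodes for which uniqueness fails.
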